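# IDENTIFIABILITY OF RECURRENT NEURAL NETWORKS WITH ARBITRARY UNKNOWN SIGMOIDS

Claude

*Autonomous unpublished manuscript*

We study discrete time Elman networks without assuming any independence property of the nonlinearity. Each of the $n$ neurons may have its own unknown sigmoid, however irregular, and networks of rectifier type are covered as well. For every input matrix without zero rows, every nonzero output matrix, every initial state, and almost every recurrent matrix, the input-output behavior over $n+2$ steps determines both the weights and the activation functions, up to relabeling and changes of units. One input and one output suffice.

## 1. INTRODUCTION

Recurrent neural networks are widely used as nonlinear state space models for time series. As for linear systems (Hannan and Deistler, 1988), a theory of estimation must start from a description of the networks that share a given input-output behavior.

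This problem was first studied by Albertini and Sontag (1993a, 1993b) and Albertini and Dai Pra (1995). The closest earlier work is Al-Falou and Trummer (2003). Their Theorem 4.4 determines a minimal Elman network up to permutations and sign changes. It assumes that all neurons use one known odd sigmoid, that this sigmoid has an independence property called $g$-IP, and that the rows of the input matrix are nonzero and distinct up to sign. Their Theorem 4.5 covers the Heaviside function when no two of these rows are parallel. Later, Defourneau and Petreczky (2019) gave sufficient conditions for minimality in continuous time. For feedforward networks there are far-reaching results for tanh-type activations (Fefferman, 1994; Vlačić and Bölcskei, 2021) and for the ReLU (Grillo and Montúfar, 2026). In all this work the activation is given in advance.

Here we remove the independence property altogether. The activations need not be known, odd, monotone, continuous, or the same for all neurons. Unbounded activations such as the ReLU are allowed, and the rows of the input matrix may coincide. Theorem 4.3 identifies the weights and the activations under two conditions, for which we give explicit tests. Theorem 4.4, our main result, shows that these conditions hold for almost every recurrent matrix, whatever the activations are. If no two input rows are parallel, every minimal sigmoid network is covered. For parallel rows an exceptional set is unavoidable, since the theorem of Al-Falou and Trummer becomes false when $g$-IP is simply deleted (Example 4.8). Under $g$-IP our proof recovers their theorem (Remark 4.7).

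The proof starts from the observation that the state acts on each neuron only by shifting its response to the input. Integration over the input measures these shifts. It therefore turns a linear relation between the states of two networks into a new linear relation, by a rule that involves only the asymptotic behavior of the activations. Three of the tools are classical: the separation of ridge functions by differencing (Diaconis and Shahshahani, 1984; Buhmann and Pinkus, 1999), the Kalman observability argument, and the passage from a ring of delay operators to its field of fractions (see, e.g., Kamen, 1975).

## 2. NOTATION AND DEFINITIONS

We first describe the networks and the transformations that can never be detected from data. We then recall the earlier hypotheses and introduce the two conditions that replace them. A prime denotes transposition, and $A_i'$ is the $i$th row of $A$.

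**DEFINITION 2.1.** *A sigmoid, or activation of order $0$, is a bounded Borel function on $\mathbb R$ whose limits at $+\infty$ and $-\infty$ exist and differ. An activation of order $k\ge1$ is a $k$-fold indefinite integral $\sigma$ of a sigmoid, which we denote by $\sigma^{(k)}$.*

The ReLU, leaky ReLU, softplus, ELU, GELU, and SiLU have order $1$. The order $k$ is fixed throughout and is common to all networks being compared. Identities between $k$th derivatives are meant everywhere if $k=0$ and almost everywhere (a.e.) if $k\ge1$.

A *system* $\Sigma=(A,B,C,d,\underline\sigma,x_0)$ is a network

$$x_{t+1}=\underline\sigma(Ax_t+Bu_t),\qquad y_t=Cx_t+d, \tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$, and $\underline\sigma(v)=(\sigma_1(v_1),\dots,\sigma_n(v_n))'$ with activations $\sigma_i$ of order $k$. Biases can be absorbed into the $\sigma_i$. We write $X_t$ for the set of states reachable at time $t$, so that $X_0=\{x_0\}$. Two systems are *observationally equivalent* if they produce the same outputs for every input sequence.

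**DEFINITION 2.2.** *$\tilde\Sigma$ is intrinsically equivalent to $\Sigma$ if $\tilde n=n$ and, after the neurons of $\tilde\Sigma$ are relabeled, there are invertible diagonal matrices $K=\operatorname{diag}(\kappa_i)$, $L=\operatorname{diag}(\lambda_i)$ and a vector $\eta$ such that*

$$\begin{gathered}\tilde A=LAK^{-1},\quad \tilde B=LB,\quad \tilde C=CK^{-1},\quad \tilde d=d-\tilde C\eta,\\ \tilde{\underline\sigma}(Lv+\tilde A\eta)=K\underline\sigma(v)+\eta\quad\text{for all }v\in\mathbb R^n,\\ K^{-1}(\tilde x_0-\eta)-x_0\in\ker A\cap\ker C.\end{gathered} \tag{2}$$

*$\Sigma$ is identifiable if every observationally equivalent system with $\tilde n\le n$ is intrinsically equivalent to it.*

By induction, (2) gives $\tilde x_t=Kx_t+\eta$ for $t\ge1$, and it implies observational equivalence. It only changes the origin and unit in which the argument and the value of each neuron are measured. An identifiable system has, in particular, minimal dimension.

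**DEFINITION 2.3.** *$B$ is admissible if its rows are nonzero and distinct up to sign. It is strongly admissible if its rows are nonzero and no two are proportional. An odd sigmoid $\sigma$ has the independence property (IP) if $1,\sigma(a_1+b_1\xi),\dots,\sigma(a_N+b_N\xi)$ are linearly independent whenever all $b_j\neq0$ and the pairs $(a_j,b_j)$ are distinct up to sign.*

**Remark 2.4.**

(i) IP is due to Albertini, Sontag, and Maillot (1993). For a rational function $g$, the $g$-IP of Al-Falou and Trummer requires independence of the $\sigma(a_j+b_j\xi)$ when the numbers $a_jg(b_j)$ are distinct up to sign. Their Theorem 4.4 assumes that $xg(x)$ is not constant, and in that case $g$-IP implies IP.

Indeed, take all $b_j>0$ and substitute $\alpha\xi+\beta$ for $\xi$. The numbers to be compared become $(a_j+\beta b_j)g(\alpha b_j)$. Suppose two of them agree up to sign identically in $(\alpha,\beta)$. Then $(xg(x))^2$ is invariant under dilation by $b_j/b_l$, so $b_j=b_l$, and then $a_j=a_l$. Hence $g$-IP applies for suitable $(\alpha,\beta)$. A constant term in a relation is excluded by letting $\xi\to\pm\infty$.

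(ii) The saturated linear function $\operatorname{sat}(v)=\max(-1,\min(1,v))$ does not have IP (cf. Vlačić and Bölcskei, 2021). For example,

$$3\operatorname{sat}(v/3)=2\operatorname{sat}((v+s)/2)+\operatorname{sat}(v-2s),\qquad s=\pm1. \tag{3}$$

Each nonzero row of $B$ can be written uniquely as $B_i=b_i\nu$, where $\nu$ is a unit vector whose first nonzero entry is positive. The neurons with a given $\nu$ form a *class* $I_\nu$. Neurons with $B_i=0$ belong to no class. For $i\in I_\nu$ put

$$\tau_i(x)=\frac{A_i'x}{b_i},\qquad h_i(\xi)=b_i^k\,\sigma_i^{(k)}(b_i\xi),\qquad \delta_i=h_i(+\infty)-h_i(-\infty)\ne0.$$

The $i$th entry of $x_{t+1}$ is then $\sigma_i\big(b_i(\nu'u_t+\tau_i(x_t))\big)$. For $w\in\mathbb R^n$ define

$$\Psi_{w,\nu}(x,\xi)=\sum_{i\in I_\nu}w_i\,h_i(\xi+\tau_i(x)).$$

Let $\Pi_\nu$ be the coordinate projection onto $I_\nu$. Let $M_\nu$ be the $n\times n$ matrix whose $i$th row is $\delta_iA_i'/b_i$ for $i\in I_\nu$ and zero otherwise. The set $\mathcal M$ consists of all $M_\nu$ and, if $k=0$, also of all $\Pi_\nu$.

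**DEFINITION 2.5.** *$O(\Sigma)$ is the largest subspace of $\ker C$ that is invariant under every matrix in $\mathcal M$.*

Clearly $O(\Sigma)=0$ whenever the pair $(M,C)$, with $M=\sum_\nu M_\nu$, is observable in the sense of linear systems.

If $k=0$ and $B$ is strongly admissible, the classes are singletons. Then $O(\Sigma)$ is the largest $A$-invariant coordinate subspace of $\ker C$. This is the space $O_C(A,C)$ of Albertini and Dai Pra (1995). It vanishes for every minimal system, because the neurons spanning it can be deleted.

**DEFINITION 2.6.** *$\Sigma$ is fused if there are a class $I_\nu$ and a vector $w$ with at least two nonzero entries in $I_\nu$ such that, for every $x\in X_1$, the function $\Psi_{w,\nu}(x,\cdot)$ is a translate of $\Psi_{w,\nu}(x_0,\cdot)$. Otherwise $\Sigma$ is unfused.*

In a fused system a combination of several neurons responds like a single neuron with a new activation. This happens, for instance, if two neurons of a class have proportional rows in the matrix $(A\ B)$.

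## 3. TWO BASIC RESULTS

The first lemma shows how a linear relation among the states produces further relations. Zero rows of $B$ are allowed in it.

**LEMMA 3.1.** *Let $w'x$ be constant on $X_1\cup\dots\cup X_s$. Then, for every class $I_\nu$:*

*(i) $\Psi_{w,\nu}(x,\xi)=\sum_{i\in I_\nu}w_ih_i(+\infty)$ for all $x\in X_0\cup\dots\cup X_{s-1}$;*

*(ii) $w'M_\nu x$ is constant on $X_0\cup\dots\cup X_{s-1}$;*

*(iii) if $k=0$, then $w'\Pi_\nu x$ is constant on $X_1\cup\dots\cup X_s$.*

**Proof.**

(i) Fix $x$ and, for each class $I_\mu$, put $F_\mu(\xi)=\sum_{i\in I_\mu}w_i\sigma_i(b_i(\xi+\tau_i(x)))$. Neurons with $B_i=0$ do not respond to the current input, so $\sum_\mu F_\mu(\mu'u)$ is constant in $u$.

For each $\mu\neq\nu$ choose $q_\mu$ with $\mu'q_\mu=0$ and $\nu'q_\mu=1$, and put $q_\nu=\nu$. Take successive differences in $u$ with the steps $q_\mu$. This annihilates the constant and all terms with $\mu\ne\nu$. It leaves $\nabla^NF_\nu=0$, where $N$ is the number of classes and $\nabla$ is the unit difference operator.

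The same equation holds for $\Psi=F_\nu^{(k)}=\Psi_{w,\nu}(x,\cdot)$. Hence $j\mapsto\Psi(\xi+j)$ is a polynomial on $\mathbb Z$, for every $\xi$ if $k=0$ and for a.e. $\xi$ otherwise. This polynomial converges to $\Psi(+\infty)$ as $j\to\infty$, so it is constant.

(ii) For real $\tau,\tau^0$, as $r\to\infty$,

$$\int_{-r}^{r}\big(h_i(\xi+\tau)-h_i(\xi+\tau^0)\big)\,d\xi=\int_{r+\tau^0}^{r+\tau}h_i-\int_{-r+\tau^0}^{-r+\tau}h_i\ \longrightarrow\ \delta_i(\tau-\tau^0).$$

By (i), $\Psi_{w,\nu}(x,\cdot)-\Psi_{w,\nu}(x_0,\cdot)=0$. Integrating this identity gives

$$0=\sum_{i\in I_\nu}w_i\delta_i\big(\tau_i(x)-\tau_i(x_0)\big)=w'M_\nu(x-x_0).$$

(iii) For $k=0$ we have $w'\Pi_\nu x_{t+1}=\Psi_{w,\nu}(x_t,\nu'u_t)$, and (i) applies. ■

The second lemma takes the place of the independence property. Translates of given sigmoids may be linearly dependent, but only if some of their relative positions lie in a fixed finite set.

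**LEMMA 3.2.** *For any sigmoids $h_1,\dots,h_n$ there is a finite set $E\subset\mathbb R$, containing $0$, with the following property. Suppose that*

$$\sum_{\alpha=1}^N w_\alpha\,h_{i(\alpha)}(\xi+\theta_\alpha)$$

*is a.e. constant, where all $w_\alpha\ne0$ and the indices $i(\alpha)$ may repeat. Then for each $\alpha$ there is a $\beta\ne\alpha$ with $\theta_\alpha-\theta_\beta\in E$.*

**Proof.** Let $R$ be the ring of finite formal sums $P=\sum_jp_jz^{\theta_j}$ with real coefficients and real exponents. Comparison of leading terms shows that $R$ is an integral domain. It acts by $z^\theta h=h(\cdot+\theta)$ on the bounded measurable functions modulo a.e. constant functions. Let $\mathcal H$ be the $R$-module generated by $h_1,\dots,h_n$.

We claim that no $h_i$ is a torsion element. Suppose $Ph_i$ is constant with $P\neq0$. Then the distributional Fourier transform of $h_i$ is supported in the discrete set formed by $0$ and the real zeros of the nonzero entire function $\sum_jp_je^{\mathrm i\theta_j\omega}$. Choose a Schwartz function $\psi$ of integral $1$ such that the support of its Fourier transform meets this set only at $0$. The bounded function $\psi*h_i$ has its Fourier transform supported at $0$, so it is constant. But it has the same two distinct limits as $h_i$. This proves the claim.

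Let $\mathbb K$ be the field of fractions of $R$. By the claim, every $h_i$ has a nonzero image in the finite-dimensional vector space $\mathcal H\otimes_R\mathbb K$. Since $\mathbb K$ is infinite, some linear functional is nonzero on all these images. Clearing denominators gives an $R$-linear map $\Phi:\mathcal H\to R$ with $Q_i=\Phi(h_i)\ne0$ for all $i$.

Let $E$ be the set of all differences between exponents occurring in $Q_1,\dots,Q_n$. Applying $\Phi$ to the assumed relation gives

$$\sum_\alpha w_\alpha z^{\theta_\alpha}Q_{i(\alpha)}=0.$$

An exponent occurring in the $\alpha$th summand must also occur in another summand, say the $\beta$th. Hence $\theta_\alpha-\theta_\beta\in E$. ■

## 4. IDENTIFICATION OF WEIGHTS AND ACTIVATIONS

The main results are Theorems 4.3 and 4.4. They are preceded by two lemmas that give tests for a system to be unfused. If $B$ has no zero row, $E$ denotes the set of Lemma 3.2 for the functions $h_1,\dots,h_n$ of $\Sigma$. It depends only on $\underline\sigma$ and $B$.

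**LEMMA 4.1.** *Let $B$ have no zero row. Suppose that the closure of $X_0\cup X_1$ contains points $x^*,x^\circ$ such that*

$$\tau_i(x^*)-\tau_l(x^*)-\tau_j(x^\circ)+\tau_q(x^\circ)\notin E-E \tag{4}$$

*whenever $i,l,j,q$ lie in one class and $i\ne l$. Then $\Sigma$ is unfused.*

**Proof.** Condition (4) is open, so we may take $x^*,x^\circ\in X_0\cup X_1$. Suppose that $w$ and $\nu$ are as in Definition 2.6, and let $J=\{i\in I_\nu:w_i\neq0\}$. For some $\theta$,

$$\sum_{i\in J}w_ih_i(\xi+\tau_i(x^*))-\sum_{i\in J}w_ih_i(\xi+\theta+\tau_i(x^\circ))=0.$$

By (4) with $j=q$, no two shifts in the first sum differ by an element of $E$. Lemma 3.2 therefore pairs every term of the first sum with a term of the second. For distinct $i,l\in J$ we obtain $j,q\in J$ with

$$\tau_i(x^*)-\theta-\tau_j(x^\circ)\in E,\qquad \tau_l(x^*)-\theta-\tau_q(x^\circ)\in E.$$

Subtraction contradicts (4). ■

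Call $v\in\mathbb R^n$ *separating* if the numbers $\tau_i(v)=A_i'v/b_i$ are pairwise distinct within each class.

**LEMMA 4.2.** *Let $B$ have no zero row. Each of the following conditions implies that $\Sigma$ is unfused.*

*(i) $B$ is strongly admissible.*

*(ii) All neurons use one odd sigmoid with IP, $B$ is admissible, and no two rows of $(A\ B)$ are proportional.*

*(iii) For some $u$, the curve $r\mapsto\underline\sigma(Ax_0+rBu)$ has a separating derivative at some point $r_0$.*

*(iv) $k\ge1$, and $v(u)=\lim_{r\to\infty}r^{-k}\underline\sigma(rBu)$ is separating for some $u$.*

**Proof.**

(i) All classes are singletons.

(ii) Within a class the $|b_i|$ are distinct. By Lemma 3.1(i) with $s=1$ and by IP, $X_1$ lies in no affine hyperplane. Suppose that $w$ and $\nu$ are as in Definition 2.6, with $w_iw_l\neq0$ for distinct $i,l\in I_\nu$. If $\Psi_{w,\nu}(x,\xi)=\Psi_{w,\nu}(x_0,\xi+\theta)$, then IP gives

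$$\tau_i(x)-\tau_i(x_0)=\theta=\tau_l(x)-\tau_l(x_0).$$

Thus $\tau_i-\tau_l$ is constant on $X_1$, so $A_i/b_i=A_l/b_l$. Rows $i$ and $l$ of $(A\ B)$ are then proportional, a contradiction.

(iii) Put $x^\circ=x_0$ and $x^*=\underline\sigma(Ax_0+rBu)$. Condition (4) asks that each difference $\tau_i(x^*)-\tau_l(x^*)$ avoid a fixed finite set. Each has a nonzero derivative at $r_0$, so (4) holds for all $r\ne r_0$ close to $r_0$.

(iv) With the same choice, $r^{-k}x^*\to v(u)$. Each difference therefore tends to $\pm\infty$, and (4) holds for large $r$. ■

**THEOREM 4.3.** *Let $\Sigma$ be an unfused system with $O(\Sigma)=0$ and with no zero row in $B$. Let $\tilde\Sigma$ be any system whose outputs at times $0,\dots,n+2$ agree with those of $\Sigma$ for all inputs. Then $\tilde n\ge n$. If $\tilde n=n$, then $\tilde\Sigma$ is intrinsically equivalent to $\Sigma$. In particular, $\Sigma$ is identifiable.*

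**Proof.** We run both systems on the same input and regard them as one joint system with state $(x_t,\tilde x_t)$. Its matrices $M_\nu$ and $\Pi_\nu$ are block diagonal.

We shall twice use the following consequence of Definition 2.6:

$$\Psi_{w,\nu}(x,\cdot)\text{ is the same constant for all }x\in X_0\cup X_1\quad\Longrightarrow\quad\Pi_\nu w=0. \tag{5}$$

Indeed, $w$ has at most one nonzero entry in $I_\nu$ because $\Sigma$ is unfused, and a single $h_i$ is not constant.

(i) *The state of $\Sigma$ is an affine function of the state of $\tilde\Sigma$.* Let $V_s$ be the space of row vectors $w'$ for which there are $\tilde w$ and $\gamma$ such that

$$w'x_t=\tilde w'\tilde x_t+\gamma\qquad\text{for all inputs and }1\le t\le s.$$

The rows of $C$ lie in $V_{n+2}$. For $s\geq2$ we have $V_s\subseteq V_{s-1}$. Parts (ii) and (iii) of Lemma 3.1, applied to the joint system, also give $V_sN\subseteq V_{s-1}$ for every $N\in\mathcal M$.

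Let $W_r$ be the span of the rows of all products $CN_1\cdots N_j$ with $0\le j\le r$ and $N_1,\dots,N_j\in\mathcal M$. Then $W_r\subseteq V_{n+2-r}$ for $r\le n-1$. The spaces $W_r$ increase strictly until they become stationary, and $W_0\ne0$. Hence $W_{n-1}$ is invariant under $\mathcal M$, and its annihilator lies in $O(\Sigma)=0$. Thus $V_3$ contains every row vector. There are consequently an $n\times\tilde n$ matrix $T$ and a vector $\zeta$ with

$$x_t=T\tilde x_t+\zeta,\qquad t=1,2,3. \tag{6}$$

(ii) *The matrix $T$ has rank $n$.* If $w'x$ is constant on $X_1\cup X_2$, then Lemma 3.1(i) and (5) give $\Pi_\nu w=0$ for all $\nu$. Since $B$ has no zero row, $w=0$. So $X_1\cup X_2$ lies in no affine hyperplane. By (6), $T$ has rank $n$, and $\tilde n\ge n$.

From now on let $\tilde n=n$. With $S=T^{-1}$ and $\eta=-S\zeta$,

$$\tilde x_t=Sx_t+\eta,\qquad t=1,2,3. \tag{7}$$

(iii) *Each row of $S$ has exactly one nonzero entry.* Let $w'$ be row $j$ of $S$. Apply Lemma 3.1(i) to the relation $w'x_t-\tilde x_{t,j}=-\eta_j$ of the joint system.

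If neuron $j$ of $\tilde\Sigma$ is not in the joint class of $\nu$, then (5) gives $\Pi_\nu w=0$. Since $w\ne0$, this neuron belongs to the class of some $\nu$, and $w$ is supported in $I_\nu$. For this class the lemma gives

$$\Psi_{w,\nu}(x_t,\xi)=\tilde h_j(\xi+\tilde\tau_j(\tilde x_t))+c,\qquad t=0,1,$$

with one constant $c$. All these functions are translates of one another. Since $\Sigma$ is unfused, $w$ has exactly one nonzero entry $w_i$. Moreover, $\tilde B_j$ is a nonzero multiple of $B_i$.

Because $S$ is invertible, we can relabel the neurons of $\tilde\Sigma$ so that $S=K$ and $\tilde B=LB$, with $K$ and $L$ invertible and diagonal.

(iv) *The parameters satisfy (2).* For $t=0,1,2$ put $\mu=\tilde A\tilde x_t-LAx_t$. Varying $u_t$ in the $i$th component of (7) at time $t+1$ gives

$$\tilde\sigma_i(\lambda_i\xi+\mu_i)=\kappa_i\sigma_i(\xi)+\eta_i\qquad\text{for all }\xi\in\mathbb R. \tag{8}$$

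An activation is not periodic, because its $k$th derivative has two distinct limits. Hence $\mu$ is the same for all inputs and for $t=0,1,2$.

Now insert (7) into $\tilde A\tilde x_t=LAx_t+\mu$ and into $\tilde C\tilde x_t+\tilde d=Cx_t+d$ for $t=1,2$. Since $X_1\cup X_2$ lies in no affine hyperplane,

$$\tilde AK=LA,\qquad \mu=\tilde A\eta,\qquad \tilde CK=C,\qquad \tilde d=d-\tilde C\eta.$$

The same two equations at $t=0$ show that $K^{-1}(\tilde x_0-\eta)-x_0\in\ker A\cap\ker C$. Together with (8), this is (2). ■

**THEOREM 4.4.** *Fix arbitrary activations $\sigma_1,\dots,\sigma_n$ of order $k$, a matrix $B$ without zero rows, a matrix $C\ne0$, and vectors $d$ and $x_0$. Then the conclusions of Theorem 4.3 hold for Lebesgue almost every $A\in\mathbb R^{n\times n}$.*

*Moreover, the exceptional matrices lie in the zero set of a nonzero polynomial, except possibly when $k=0$ and $x_0$ is one of two points determined by $\underline\sigma$ and $B$.*

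**Proof.** The matrix $M=\operatorname{diag}(\delta_i/b_i)A$ ranges over all $n\times n$ matrices as $A$ does. Let $c'$ be a nonzero row of $C$. Then $\det(c,M'c,\dots,(M')^{n-1}c)$ is a nonzero polynomial in $A$, and $O(\Sigma)=0$ outside its zero set.

It remains to show that $\Sigma$ is unfused. This is trivial for $n=1$, so let $n\ge2$. Choose $u$ with $B_i'u\ne0$ for all $i$.

(i) Let $k\ge1$. The vector $v(u)$ of Lemma 4.2(iv) has the entries

$$\frac{(B_i'u)^k}{k!}\,\sigma_i^{(k)}\big(\operatorname{sgn}(B_i'u)\,\infty\big)$$

and does not depend on $A$. The two limits of $\sigma_1^{(k)}$ cannot both vanish. Replacing $u$ by $-u$ if necessary, we may assume $v(u)\ne0$. Then $v(u)$ is separating for all $A$ outside finitely many hyperplanes.

(ii) Let $k=0$. The saturated states

$$x^\pm=\lim_{r\to\pm\infty}\underline\sigma(Ax_0+rBu)$$

are distinct, lie in the closure of $X_1$, and depend neither on $A$ nor on $x_0$. Suppose first that we can choose $x^*,x^\circ\in\{x^+,x^-,x_0\}$ with

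$$x^*\notin\{0,x^\circ,-x^\circ\}. \tag{9}$$

With $e_i$ the standard basis vectors, the left side of (4) is the linear form

$$A\mapsto(e_i/b_i-e_l/b_l)'Ax^*-(e_j/b_j-e_q/b_q)'Ax^\circ.$$

Since $i\neq l$ and $x^*\neq0$, it could vanish identically only if $\{j,q\}=\{i,l\}$ and $x^*=\pm x^\circ$. This is excluded by (9). Hence (4) holds for all $A$ outside finitely many affine hyperplanes, and Lemma 4.1 applies.

If $x^+\ne-x^-$, then (9) holds with $x^*$ a nonzero one of $x^\pm$ and $x^\circ$ the other. If $x^+=-x^-$ and $x_0\ne\pm x^+$, it holds with $x^*=x^+$ and $x^\circ=x_0$.

(iii) In the remaining case, $k=0$ and $x_0=\pm x^+\ne0$. Take $x^*=x_0$ and fix $a=Ax_0$. For almost every $a$, the conditions (4) with $j=q$ hold. For such $a$, Lemma 3.1(i) with $s=1$ and Lemma 3.2 show that $X_1$ lies in no affine hyperplane. The set $X_1$ depends on $A$ only through $a$. Choose $x^\circ\in X_1$ that is not a multiple of $x_0$.

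On the affine space $\{A:Ax_0=a\}$, the map $A\mapsto Ax^\circ$ is onto $\mathbb R^n$. The conditions (4) with $j\ne q$ therefore exclude only finitely many hyperplanes of this space.

Finally, the set of $A$ for which (4) holds with $x^*=x_0$ and some $x^\circ\in X_1$ is the projection of a Borel set of pairs $(A,u_0)$. It is thus Lebesgue measurable, and by Fubini's theorem its complement is null. ■

We now specialize to the model of Al-Falou and Trummer (2003).

**COROLLARY 4.5.** *Let all neurons of $\Sigma$ use an arbitrary odd sigmoid $\sigma$, let all neurons of $\tilde\Sigma$ use an odd sigmoid $\tilde\sigma$, and let $d=\tilde d=0$ and $\tilde n\le n$. Assume one of the following:*

*(a) $B$ is strongly admissible and $O_C(A,C)=0$;*

*(b) $B$ has no zero row, $C\ne0$, and $A$ lies outside the null set of Theorem 4.4.*

*If the systems are observationally equivalent, then $\tilde n=n$ and $\tilde\sigma(\lambda\xi)=\kappa\sigma(\xi)$ for some $\kappa,\lambda\ne0$. For $\tilde\sigma=\sigma$, they are observationally equivalent if and only if*

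$$\tilde A=G\Lambda AG',\quad \tilde B=G\Lambda B,\quad \tilde C=CG',\quad x_0-G'\tilde x_0\in\ker A\cap\ker C. \tag{10}$$

*Here $G$ is a signed permutation matrix. The matrix $\Lambda$ is any positive diagonal matrix if $\sigma$ is a multiple of the Heaviside function $\operatorname{sgn}$, and $\Lambda=I$ otherwise.*

**Proof.** $\Sigma$ is identifiable, by Theorem 4.3 and Lemma 4.2(i) in case (a) and by Theorem 4.4 in case (b). Adding the limits of (8) at $\pm\infty$ gives $\eta=0$. Hence $\mu=\tilde A\eta=0$ and $\tilde\sigma(\lambda_i\xi)=\kappa_i\sigma(\xi)$.

If $\tilde\sigma=\sigma$, the limits also give $\kappa_i=\operatorname{sgn}\lambda_i$, so $\sigma(|\lambda_i|\xi)=\sigma(\xi)$. If $|\lambda_i|\ne1$, iteration yields $\sigma=\sigma(+\infty)\operatorname{sgn}$. Now (2) becomes (10) with $\Lambda=\operatorname{diag}|\lambda_i|$. The converse follows by substitution. ■

Case (a) is Theorem 4.5 of Al-Falou and Trummer (2003) with the hypothesis $g$-IP removed. For a single input we obtain purely algebraic conditions.

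**COROLLARY 4.6.** *Let $m=1$ and $B=b$ with all $b_i\ne0$, and put $b_i^+=\max(b_i,0)$. Then $\Sigma$ is identifiable in each of the following cases.*

*(i) $k=1$, every $\sigma_i^{(1)}$ has the limits $0$ at $-\infty$ and $1$ at $+\infty$, the pair $(\operatorname{diag}(\operatorname{sgn}b_i)A,\,C)$ is observable, and the numbers $(Ab^+)_i/b_i$ are distinct.*

*(ii) $x_0=0$, all neurons use one sigmoid with a nonzero derivative at $0$, the pair $(\operatorname{diag}(1/|b_i|)A,\,C)$ is observable, and the numbers $(Ab)_i/b_i$ are distinct.*

**Proof.** In each case the first matrix of the pair is a nonzero multiple of $M$, so $O(\Sigma)=0$. The system is unfused by Lemma 4.2(iv) in case (i) and by Lemma 4.2(iii) in case (ii). Theorem 4.3 applies. ■

**Remark 4.7.** Suppose that both systems are known to use the same odd sigmoid with IP. The classes may then be refined, so that two neurons share a class only if their nonzero input rows agree up to sign. To do so, write $B_i=b_i\nu$ with $b_i=\pm1$ and drop the requirement that $\nu$ have unit length.

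Lemma 3.1(i) now follows from IP, by restricting the input to a line $\mathbb Ru$ for which the numbers $|\nu'u|$ are distinct and nonzero. The rest of that lemma and the proof of Theorem 4.3 are unchanged. For admissible $B$ the refined classes of $\Sigma$ are singletons, so the hypotheses reduce to $O_C(A,C)=0$. By Remark 2.4(i) and the proof of Corollary 4.5, this recovers Theorem 4.4 of Al-Falou and Trummer (2003), using only the outputs up to time $n+2$.

**Example 4.8.** Let all neurons use the sigmoid $\operatorname{sat}$, and let $x_0=0$.

(i) *Admissibility and minimality alone do not suffice.* For $\rho\in\mathbb R$ put $v=u+\rho(x_4-2x_5)$, where subscripts now denote components. Consider the system with transition and output

$$x\mapsto\Big(\operatorname{sat}\tfrac v3,\ \operatorname{sat}\tfrac{v+x_4}{2},\ \operatorname{sat}(v-2x_4),\ \operatorname{sat}(8u),\ \operatorname{sat}(4u)\Big)',\qquad y=3x_1-2x_2-x_3+x_4+x_5.$$

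Here $B=(\frac13,\frac12,1,8,4)'$ is admissible and $O_C(A,C)=0$. After an input $0$, the next output has ten kinks as a function of the next input. One neuron contributes at most two kinks. The system is therefore minimal among $\operatorname{sat}$ networks, and this holds for any initial state.

Every reachable state satisfies $x_4=2x_5$ or $|x_4|=1$. In the first case $\rho$ does not affect the next state. In the second case the first three neurons cancel in the next output, by (3). These three neurons do not feed back. Hence all values of $\rho$ give observationally equivalent systems, whereas (10) allows only finitely many matrices $\tilde A$.

(ii) *Zero rows of $B$ cannot be allowed in Theorem 4.4.* Let $n=2$, $B=(1,0)'$, $A_{21}\neq0$, and $|A_{21}|+|A_{22}|<\frac12$. The argument of the second neuron stays in $(-\frac12,\frac12)$. With $D=\operatorname{diag}(1,\rho)$ and $1\le\rho\le2$, the systems $(DAD^{-1},B,CD^{-1})$ are distinct and observationally equivalent. So identifiability fails on an open set of matrices $A$, even when the sigmoid is known.

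## 5. DISCUSSION

For almost all recurrent weights, the identification of an Elman network needs neither an independence property nor knowledge of the activations. Within a single time step, neurons with parallel input rows could be merged into one neuron with a different activation. The recurrence shifts such neurons against each other, and this separates them. Among known odd sigmoids, only the multiples of the Heaviside function generically leave more freedom than permutations and sign changes.

Two limitations remain. We have compared only networks whose activations have the same order, so a sigmoid network is not compared with a rectifier network. Also, for $k=0$ and parallel input rows, the exceptional set in Theorem 4.4 depends on the sigmoids through the set $E$, whereas for $k\ge1$ it depends on the activations only through the limits of their $k$th derivatives. We do not know whether one algebraic exceptional set serves for all continuous sigmoids with given limits.

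## REFERENCES

Albertini, F. & P. Dai Pra (1995) Recurrent neural networks: Identification and other system theoretic properties. *Neural Network Systems Techniques and Applications* 3, 1–41.

Albertini, F. & E.D. Sontag (1993a) For neural networks, function determines form. *Neural Networks* 6, 975–990.

Albertini, F. & E.D. Sontag (1993b) Identifiability of discrete-time neural networks. In *Proceedings of the European Control Conference*, Groningen.

Albertini, F., E.D. Sontag, & V. Maillot (1993) Uniqueness of weights for neural networks. In R. Mammone (ed.), *Artificial Neural Networks for Speech and Vision*. London: Chapman and Hall.

Al-Falou, A.A. & D. Trummer (2003) Identifiability of recurrent neural networks. *Econometric Theory* 19, 812–828.

Buhmann, M.D. & A. Pinkus (1999) Identifying linear combinations of ridge functions. *Advances in Applied Mathematics* 22, 103–118.

Defourneau, T. & M. Petreczky (2019) Realization Theory of Recurrent Neural Networks and Rational Systems. arXiv:1903.05609.

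Diaconis, P. & M. Shahshahani (1984) On nonlinear functions of linear combinations. *SIAM Journal on Scientific and Statistical Computing* 5, 175–191.

Fefferman, C. (1994) Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10, 507–555.

Grillo, M. & G. Montúfar (2026) Most ReLU Networks Admit Identifiable Parameters. arXiv:2605.03601.

Hannan, E.J. & M. Deistler (1988) *The Statistical Theory of Linear Systems*. New York: Wiley.

Kamen, E.W. (1975) On an algebraic theory of systems defined by convolution operators. *Mathematical Systems Theory* 9, 57–74.

Vlačić, V. & H. Bölcskei (2021) Affine symmetries and neural network identifiability. *Advances in Mathematics* 376, 107485.
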